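# ON THE NUMBER AND DURATION OF THE GROWTH PHASES OF THE PERCEPTRON PROCEDURE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $G(t)$ be the greatest increase in norm that the perceptron procedure can produce within $t$ steps, with any choice of corrections, from $m$ vectors in the unit ball of $E_n$, $2\le n\le m$. For $0<\alpha\le\frac12$, it is shown that the times $t\ge 2^K$ at which $G(t)\ge t^\alpha/100$ lie in $(n-1)(2m-n)/2$ intervals $[s,s^K]$, where $K$ depends only on $m,n,\alpha$. An example shows that this number of intervals is exact. A second example, with $3k+2$ vectors, keeps the norm at least $\sqrt t/50$ for $2^{2^{k+1}}$ steps.

**1. Introduction.** The perceptron procedure seeks a solution $w$ of the inequalities $w\cdot\phi>0$, where $\phi$ runs through a finite set $F$ of nonzero vectors in Euclidean space $E_n$. A run of the procedure, called an *$F$-chain*, is any sequence $A_0,A_1,\dots$ with

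$$A_{i+1}=A_i+\phi_i,\qquad \phi_i\in F,\qquad A_i\cdot\phi_i\le0. \tag{1}$$

The Boundedness Theorem of Block and Levin [3] states that $\|A_i\|\le\|A_0\|+M(F)$, whether or not a solution exists. The constant $M(F)$ can be arbitrarily large even for two unit vectors in the plane. We ask how much of the theorem survives if only the size of the system is known.

Let $2\le n\le m$. We say that $F$ is of *type* $(m,n)$ if it lies in the unit ball of $E_n$ and on at most $m$ lines through the origin. This includes every set of $m$ nonzero vectors in that ball. For real $t\ge1$ put

$$G_F(t)=\sup\{\|A_s\|-\|A_0\| : A_0,\dots,A_s\text{ is an $F$-chain},\ s\le t\}.$$

DEFINITION. Let $0<\alpha\le\frac12$. A time $t\ge1$ is *$\alpha$-fast* for $F$ if $G_F(t)\ge t^\alpha/100$.

Logarithms are to base 2, and throughout

$$N=\sum_{j=1}^m(\min(j,n)-1)=\tfrac12(n-1)(2m-n). \tag{2}$$

This is the number of parameters needed to describe $m$ lines through the origin of $E_n$, up to rotation.

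**2. Earlier bounds.** By (1), $\|A_{i+1}\|^2\le\|A_i\|^2+1$, as in Novikoff's convergence proof [8]. Hence $G_F(t)\le\sqrt t$. That $G_F$ is bounded was proved in [3], following Efron [5] and Minsky and Papert [7]. Block and Levin closed by asking for an estimate of the bound, and by asking what can be learned from the rate of growth of the norm.

Amaldi and Hauser [2] estimated the bound in terms of the data. Czerwiński et al. [4] obtained $(2/\delta)^{n-1}$ for unit vectors and $A_0=0$, where $\delta$ is the least nonzero distance from a member of $F$ to a subspace spanned by other members. They also gave a lower bound of order $\sqrt n/\delta$, using orthogonal copies of a nearly opposite pair. Harks [6] gave computable bounds for greedy selection with errors. All of these upper bounds depend on the conditioning of $F$, and none is uniform over the systems of a given size.

Our purpose is to determine what does hold uniformly. We prove that the late fast times fall into at most $N$ intervals $[s,s^K]$, and that $N$ intervals can be needed (Theorem 1). When $n=m$, this gives $\binom m2$ separate phases of growth from $m$ vectors. We also bound from both sides the length of an unbroken initial stretch of fast times (Theorem 2). I know of no earlier result on either quantity. As in [3], any violated inequality may be selected, and the examples use this freedom.

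**3. Two examples.** Both examples rest on the familiar device of alternating two nearly opposite vectors. Given a finite set $U$ in the unit ball of $E_{n-1}$, put

$$F(U)=\{(1,0)/\sqrt2\}\cup\{(-1,u)/\sqrt2: u\in U\}\subset E_n .$$

If $u\in U$ and $y\cdot u\le1$, then

$$(0,y)/\sqrt2,\qquad(1,y)/\sqrt2,\qquad(0,y+u)/\sqrt2$$

is an $F(U)$-chain. We call these two steps a *move* from $y$ to $y+u$.

Given subsets $U_1,U_2,\dots$ of $U$, start from $y=0$ and proceed in stages. In stage $l$, make moves with vectors of $U_l$ for as long as possible. The stage thus ends when $y\cdot u>1$ for every $u\in U_l$.

LEMMA 1. *Suppose that for each $l$ there is a vector $w_l$ with $w_l\cdot u\ge1$ for all $u\in U_l$. Then stage $l$ ends within $6(\|w_1\|+\dots+\|w_l\|)^2$ steps of the beginning of the chain.*

PROOF. A move increases $\|y\|^2$ by at most 3. Suppose that stage $l$ begins after $s'$ moves and lasts at least until move $s>s'$. Each of its moves increases $w_l\cdot y$ by at least 1, so

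$$s-s'\le\|w_l\|\,(\sqrt{3s}+\sqrt{3s'}).$$

Thus $\sqrt s-\sqrt{s'}\le\sqrt3\,\|w_l\|$. Sum over the stages, and count two steps for each move. ∎

The first example grows at $N$ prescribed times, using one matrix entry for each.

PROPOSITION 1. *Let $t_1\ge160$ and $t_{l+1}\ge100t_l$ for $1\le l<N$. There are a set $F$ of $m$ vectors in the unit ball of $E_n$ and a single $F$-chain from $0$ which, for every $l\le N$, attains a norm greater than $\sqrt{t_l}/10$ within its first $t_l$ steps.*

PROOF. Put $R_l=\sqrt{t_l/40}$, so that $R_1\ge2$ and $R_{l+1}\ge10R_l$. For $1\le j\le m-1$ let $\ell(j)=\min(j,n-1)$. By (2), there are $N$ pairs $(i,j)$ with $1\le i\le\ell(j)$. Order them by $j$, and for equal $j$ by $i$. If $(i,j)$ is the $l$th pair, put $a_{ij}=1/R_l$.

With $e_1,\dots,e_{n-1}$ the standard basis, let $U$ consist of the vectors

$$u_j=a_{\ell(j)j}\,e_{\ell(j)}-\sum_{p<\ell(j)}a_{pj}e_p\qquad(1\le j\le m-1).$$

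Their norms are at most $5/9$. Take $F=F(U)$, and for the $l$th pair $(i,j)$ take

$$U_l=\{u_1,\dots,u_{i-1},u_j\}.$$

We first bound the time. Define positive numbers $\omega_1,\dots,\omega_{n-1}$ by

$$a_{kk}\omega_k=1+\sum_{p<k}a_{pk}\omega_p .$$

For $p<j$, the pair $(p,j)$ comes at least $p$ places after $(p,p)$, so $a_{pj}\le10^{-p}a_{pp}$. Consequently, if $\omega_p\le2/a_{pp}$ for all $p<i$, then for every pair $(i,j)$

$$\sum_{p<i}a_{pj}\omega_p\le\tfrac29. \tag{3}$$

Taking $j=i$ gives $\omega_i\le2/a_{ii}$. By induction, this bound and (3) always hold.

For the $l$th pair $(i,j)$ put

$$w_l=\sum_{p<i}\omega_pe_p\pm\frac{2}{a_{ij}}e_i,$$

with the sign of the $i$th coordinate of $u_j$. Then $w_l\cdot u_k=1$ for $k<i$, and $w_l\cdot u_j\ge2-\frac29$ by (3). Also $\|w_l\|\le2(R_1+\dots+R_l)\le\frac{20}9R_l$. By Lemma 1, stage $l$ ends within $6(\frac{200}{81})^2R_l^2<t_l$ steps.

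At the end of that stage, the inequalities $y\cdot u_k>1$ for $k<i$ show successively that the coordinates $y_1,\dots,y_{i-1}$ are positive. Therefore

$$1<y\cdot u_j\le\sum_{p=i}^{\ell(j)}a_{pj}|y_p|\le\frac{10}{9R_l}\|y\|.$$

The corresponding vector of the chain has squared norm $\|y\|^2/2>0.81\,t_l/80>t_l/100$. ∎

The second example grows at the greatest possible rate, up to a constant factor, without interruption.

PROPOSITION 2. *For each $k\ge1$ there are a set $F$ of $3k+2$ vectors in the unit ball of $E_{k+2}$ and an $F$-chain $0=A_0,\dots,A_T$ such that*

$$T\ge2^{2^{k+1}},\qquad\|A_t\|\ge\sqrt t/50\quad(0\le t\le T).$$

PROOF. Let $e_0,\dots,e_k$ be the standard basis of $E_{k+1}$. Take $F=F(U)$, where $U$ consists of $e_0/2$, the $k$ vectors $2^{-r-1}e_k$ with $0\le r<k$, and the $2k$ vectors

$$(\delta e_i-e_{i-1})/2,\qquad1\le i\le k,\qquad\delta\in\{2^{-1},\,2^{-1-2^{i-1}}\}.$$

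We number the stages $r=0,\dots,k+2^k-1$. We shall choose $U_r$ and $w_r$ as in Lemma 1 so that

$$\|w_r\|\le7\cdot2^r,\qquad\text{and}\qquad y_k>2^{r+1}\ \text{ at the end of stage }r. \tag{4}$$

For $r<k$, take $U_r=\{2^{-r-1}e_k\}$ and $w_r=2^{r+1}e_k$.

For $r\ge k$, the binary expansion of $r-k$ selects permitted values $\delta_1,\dots,\delta_k$ with product $2^{-r}$. Let $U_r$ consist of $e_0/2$ and the $k$ vectors $(\delta_ie_i-e_{i-1})/2$. Let $w_r$ have coordinates

$$\omega_0=2,\qquad\omega_i=(2+\omega_{i-1})/\delta_i .$$

Then $w_r\cdot u=1$ on $U_r$. With $p_i=\delta_1\cdots\delta_i\le2^{-i}$ and $p_0=1$, we have $p_i\omega_i=p_{i-1}\omega_{i-1}+2p_{i-1}$. Hence $2^{r+1}\le\omega_k\le6\cdot2^r$. Since $\omega_i\ge2\omega_{i-1}$, it follows that $\|w_r\|\le2\omega_k/\sqrt3\le7\cdot2^r$. At the end of the stage, induction on $i$ gives $y_i>\omega_i$. This proves (4).

No move decreases $y_k$. If step $t$ belongs to a stage $r\ge1$, then Lemma 1 and (4) give

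$$t\le6(7\cdot2^{r+1})^2=1176\cdot4^r,\qquad\|A_t\|^2>4^r/2\ge t/2352.$$

For a step of stage 0 we have $t\le24$ and $\|A_t\|^2\ge1/8$, which also suffices. At the end of the last stage, $T\ge\|A_T\|^2>4^{k+2^k}/2\ge2^{2^{k+1}}$. ∎

In both examples the last nonzero coordinate of every member of $F$ is positive, so $(1,\Lambda,\Lambda^2,\dots)$ is a solution for large $\Lambda$. Adjoining $(-1,0)/\sqrt2$ makes the system insoluble, preserves its type, and retains all its chains.

**4. The fundamental lemma.** We now limit the number of widely separated fast times. Write $L=\lceil\log n\rceil$.

LEMMA 2. *Let $F$ be of type $(m,n)$, let $0<\alpha\le\frac12$, and let $(q,k)$ be either*

$$\text{(a) }\ \big((400n)^N,\ N+1\big)\qquad\text{or}\qquad\text{(b) }\ (2,\ 20NL).$$

*Then there are no $\alpha$-fast times $t_1,\dots,t_k$ with*

$$t_1^\alpha\ge2^{q+16}n^{n+2},\qquad t_{i+1}\ge t_i^{2q/\alpha}\quad(1\le i<k). \tag{5}$$

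Two auxiliary results are needed. The first shows that growth at time $t$ requires some vectors of $F$ to span a volume that is small, but not too small. The second restricts the orders of magnitude that such volumes can have simultaneously.

Write $\hat\phi=\phi/\|\phi\|$. For a sequence $S=(\phi_1,\dots,\phi_p)$ in $F$, let $d_i$ be the distance from $\hat\phi_i$ to the span of its predecessors, and put $v(S)=d_1\cdots d_p$. Given $\eta>0$, call $S$ *$\eta$-admissible* if every $d_i\ge\eta$. Such a sequence is linearly independent, so $p\le n$. The empty sequence is admissible, with $v=1$.

LEMMA 3. *If $F$ is of type $(m,n)$ and $\eta>0$, then*

$$G_F(t)\le\eta t+\max\{n/v(S):S\text{ is $\eta$-admissible}\}.$$

The proof uses a function whose sublevel sets are intersections of cylinders. Such intersections were used for this problem by Amaldi and Hauser [2], and a related construction on chains of subspaces appears in [4]. The threshold $\eta$ allows us to ignore near-dependences that act too slowly to matter by time $t$.

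PROOF. Define $r(\emptyset)=0$ and

$$r(\phi_1,\dots,\phi_p)=\frac{1+r(\phi_1,\dots,\phi_{p-1})}{d_p}.$$

By induction, $r(S)\le p/v(S)$. Let $Q_S$ be the orthogonal projection onto the orthogonal complement of $S$, and put

$$V_S(x)=\big(\|Q_Sx\|^2+r(S)^2\big)^{1/2},\qquad V(x)=\max_S V_S(x),$$

where $S$ ranges over the admissible sequences. Then $\|x\|\le V(x)\le\|x\|+\max_S r(S)$. It is therefore enough to prove that

$$V(x+\phi)\le V(x)+\eta\qquad\text{whenever }\phi\in F,\ x\cdot\phi\le0. \tag{6}$$

Put $y=x+\phi$, choose $S$ with $V(y)=V_S(y)$, and write $r=r(S)$ and $d=\|Q_S\hat\phi\|$. If $d<\eta$, then $V_S(y)\le V_S(x)+\eta$, and (6) follows.

Otherwise $S'=(S,\phi)$ is admissible, and $Q_{S'}y=Q_{S'}x$. Put $z=Q_S\hat\phi/d$ and $h=y\cdot z$, so that

$$\|Q_Sy\|^2=\|Q_{S'}x\|^2+h^2.$$

If $h<0$, then $x\cdot z=h-d\|\phi\|<h<0$. Hence $V_S(y)\le V_S(x)$, and again (6) follows.

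Suppose finally that $h\ge0$. From $V_S(y)\ge V_\emptyset(y)=\|y\|$ we get $\|y-Q_Sy\|\le r$. Since $y\cdot\hat\phi\le\|\phi\|\le1$,

$$dh=y\cdot\hat\phi-(y-Q_Sy)\cdot(\hat\phi-Q_S\hat\phi)\le1+r\sqrt{1-d^2}.$$

Squaring gives $d^2(h^2+r^2)\le(1+r)^2$, that is, $h^2+r^2\le r(S')^2$. Thus $V_S(y)\le V_{S'}(x)$, which proves (6). ∎

The next lemma is a quantitative counterpart of the fact that the rank of a valuation of a function field is bounded by the transcendence degree (see [1]). Its proof is the pigeonhole argument of Siegel's lemma. A lemma of Goemans, used by Radzik [9], is an analogue for linear forms. The *length* of a polynomial is the sum of the absolute values of its coefficients.

LEMMA 4. *Let $q\ge2$ and $k\ge N$ be integers. Let $f_1,\dots,f_k$ be integer polynomials in $N$ variables, of degree at most $2n$ and length at most $n^{2n}$. If their values $a_i$ at some real point satisfy*

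$$0<a_1\le2^{-q},\qquad0<a_{i+1}\le a_i^q\quad(1\le i<k),$$

*then*

$$q^{k-N}\le2n^2k\,(7nk/N)^N. \tag{7}$$

PROOF. For $0\le\nu<q^k$, write $\nu=\sum_i\nu_iq^{i-1}$ in base $q$. Let $P_\nu=\prod_i f_i^{\nu_i}$, and let $p_\nu$ be its value at the given point. If the digit that increases in passing from $\nu$ to $\nu+1$ is the $i$th, then

$$\frac{p_{\nu+1}}{p_\nu}=\frac{a_i}{(a_1\cdots a_{i-1})^{q-1}}=a_1\prod_{l<i}\frac{a_{l+1}}{a_l^q}\le2^{-q}.$$

Hence $(2^q-1)\sum_{\mu>\nu}p_\mu<p_\nu$. The $2^{q^{k+1}}$ polynomials $\sum_\nu c_\nu P_\nu$, with integers $0\le c_\nu<2^q$, therefore have distinct values, and so are distinct.

Each of them has degree at most $2nqk$. The number of monomials of at most that degree is

$$\binom{2nqk+N}{N}\le\Big(\frac{e(2nqk+N)}{N}\Big)^N\le\Big(\frac{7nqk}N\Big)^N.$$

Each coefficient has absolute value less than $2^qq^kn^{2nqk}$. Since $\log n\le n-1$, the number of its possible values is at most

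$$2^{q+1}q^kn^{2nqk}\le2^{3qk+2n(n-1)qk}\le2^{2n^2qk}.$$

Comparing the two counts gives $q^{k+1}\le2n^2qk\,(7nqk/N)^N$, which is (7). ∎

PROOF OF LEMMA 2. Choose nonzero vectors $\psi_1,\dots,\psi_m$ whose lines cover $F$. By the Gram–Schmidt process there are orthonormal coordinates in which only the first $\min(j,n)$ coordinates of $\psi_j$ can be nonzero. Rescale each $\psi_j$ so that one of its coordinates of greatest absolute value equals 1. Then $1\le\|\psi_j\|^2\le n$.

Regard the other $\min(j,n)-1$ coordinates of each $\psi_j$ as variables. By (2) there are $N$ in all. Let $\xi$ be the point formed by their actual values.

For a linearly independent sequence $S$ in $F$, let $f_S$ be the Gram determinant of the corresponding $\psi_j$. This is an integer polynomial in the $N$ variables, of degree at most $2n$ and length at most $n!\,n^n\le n^{2n}$. Moreover

$$v(S)^2\le f_S(\xi)\le n^nv(S)^2. \tag{8}$$

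Let $t$ be a fast time with $t^\alpha\ge2^{16}n^{n+2}$. Put $R=t^\alpha/200$ and $\eta=R/t$. Since $G_F(t)\ge2R$, Lemma 3 gives an $\eta$-admissible sequence with $v\le n/R<1$. Let $S$ be its shortest initial segment with $v(S)\le n/R$. Then $S$ is nonempty, and minimality gives $v(S)>\eta n/R=n/t$. By (8), and because $200^2<2^{16}$,

$$t^{-2}\le f_S(\xi)\le t^{-\alpha}. \tag{9}$$

Suppose now that fast times satisfying (5) exist. Apply (9) to each $t_i$, obtaining values $a_i>0$. Then

$$a_1\le2^{-q},\qquad a_{i+1}\le t_{i+1}^{-\alpha}\le t_i^{-2q}\le a_i^q .$$

So (7) holds. We show that it cannot, using $n\le N+1\le2^N$.

In case (a), (7) gives

$$q\le2e\,n^2(N+1)(7n)^N\le6\cdot8^N(7n)^N\le(336n)^N,$$

contrary to the choice of $q$.

In case (b), put $\lambda=20L$. Then (7) gives

$$2^{(\lambda-1)N}\le2n^2\lambda N(7n\lambda)^N\le(112n\lambda^2)^N.$$

Since $n\le2^L$ and $L\le2^{L-1}$, this implies $2^{20L-1}\le11200\cdot2^{3L}<2^{17L}$, which is false. ∎

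**5. Growth Theorem.** Lemma 2 and Proposition 1 together determine the number of phases of growth.

THEOREM 1. *Let $2\le n\le m$, $0<\alpha\le\frac12$, and $N=(n-1)(2m-n)/2$.*

(i) *Put $K=2(400n)^N/\alpha$. For every $F$ of type $(m,n)$, the $\alpha$-fast times $t\ge2^K$ are covered by at most $N$ intervals of the form $[s,s^K]$.*

(ii) *For every $K>1$ there are systems of type $(m,n)$, both soluble and insoluble, whose $\alpha$-fast times $t\ge2^K$ cannot be covered by $N-1$ such intervals.*

PROOF. The function $G_F$ is nondecreasing and is constant on $[j,j+1)$ for each integer $j\ge1$, so the fast times form a closed set. Let $t_1$ be the least fast time $\ge2^K$, and let $t_{i+1}$ be the least fast time $\ge t_i^K$, for as long as these exist. The intervals $[t_i,t_i^K]$ cover all fast times $\ge 2^K$. With $q=(400n)^N$ we have $q\ge16+n(n+2)$, so

$$t_1^\alpha\ge2^{2q}\ge2^{q+16}n^{n+2}.$$

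By Lemma 2(a), $t_{N+1}$ does not exist. This proves (i).

For (ii), apply Proposition 1 with times that also satisfy $t_1>2^K$ and $t_{l+1}>t_l^K$. All $N$ of them are $\alpha$-fast, and no interval $[s,s^K]$ contains two. The last paragraph of §3 supplies the soluble and insoluble versions. ∎

Next let $T(m,n,\alpha)$ be the supremum of those $T$ for which some system of type $(m,n)$ has every time in $[1,T]$ $\alpha$-fast.

THEOREM 2. *For $2\le n\le m$ and $0<\alpha\le\frac12$,*

$$\Big(\frac1{2\alpha}\Big)^{N+1}\le\log T(m,n,\alpha)\le\min\Big\{\Big(\frac{2(400n)^N}{\alpha}\Big)^{N+1},\ \Big(\frac4\alpha\Big)^{21N\lceil\log n\rceil}\Big\}.$$

*Also $\log T(3k+2,\,k+2,\,\tfrac12)\ge2^{k+1}$ for every $k\ge1$.*

PROOF. Put $t_1=2^{4/\alpha}$ and $t_{l+1}=(100t_l)^{1/(2\alpha)}$ for $1\le l\le N$. Take $F$ from Proposition 1 for $t_1,\dots,t_N$. The times up to $t_1$ are fast, since $G_F(1)\ge1/\sqrt2$. For $t_l\le t\le t_{l+1}$ we have

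$$G_F(t)\ge\sqrt{t_l}/10\ge t^\alpha/100 .$$

Hence $\log T\ge\log t_{N+1}\ge(4/\alpha)(2\alpha)^{-N}$, which gives the lower bound.

With $K$ as in Theorem 1(i), Lemma 2(a) shows that the times $2^{K^i}$, $1\le i\le N+1$, cannot all be fast. This is the first upper bound.

For the second, put $\tau=(2^{18}n^{n+2})^{1/\alpha}$, so that $\log\tau\le8n^2/\alpha$. By Lemma 2(b), the times $\tau^{(4/\alpha)^{i-1}}$, $1\le i\le20NL$, cannot all be fast. Thus $\log T\le2n^2(4/\alpha)^{20NL}$, and $2n^2\le8^L\le(4/\alpha)^{NL}$.

The last assertion follows from Proposition 2, since $\sqrt{\lfloor t\rfloor}/50\ge\sqrt t/100$ for $t\ge1$. ∎

For fixed $m$ and $n$, therefore, $\log T$ has the exact order $\alpha^{-(N+1)}$ as $\alpha\to0$. For fixed $\alpha<\frac12$, since $mn/4\le N\le mn$, there are positive constants such that

$$c_\alpha\,mn\le\log\log T(m,n,\alpha)\le C_\alpha\,mn\log n .$$

In particular $\log\log T$ then has order $m$ in each fixed dimension, and equals $m^{2+o(1)}$ when $n=m$.

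**6. Concluding remarks.** Block and Levin deduced their theorem from a stronger statement [3, Lemma 1]: the displacement $\|A_s-A_0\|$ is bounded on *proper* chains, those with $\|A_i\|\ge\|A_0\|$ for all $i$. For this stronger statement, the analogues of Theorem 1(i) and of the upper bounds in Theorem 2 are false, already for three vectors in $E_3$.

To see this, let $0<\theta\le1$ and, omitting a common factor $1/\sqrt2$, take the vectors

$$(1,0,0),\qquad(-1,\theta,0),\qquad(0,0,1).$$

Given $3\le t\le\theta^{-2}$, put $p=\lfloor\sqrt{t/3}\rfloor$ and start at $(0,1/(2\theta),-p)$. Use the first two vectors alternately, $p^2$ times each. This is permitted, since the second coordinate stays below $1/\theta$. It keeps the chain proper and raises the squared norm by at least $p^2$. Then use the third vector $p$ times, which lowers the squared norm by $p^2$ in all. The resulting chain is proper and has at most $t$ steps. With the factor restored, its displacement is at least $p/\sqrt2\ge\sqrt t/5$. Thus a single system has such chains for every $t$ in $[3,\theta^{-2}]$, and $\theta$ can be arbitrarily small.

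The upper bounds apply with $n=m$ to any $m$ vectors in the unit ball of a Hilbert space. Indeed, the projection of a chain onto the span of $F$ is again a chain, and projecting does not diminish a positive increase of norm.

When $n=2$, the chain of Proposition 1 is produced by the ordinary cyclic rule, with the vectors listed in the order $(1,0),(-1,u_1),\dots,(-1,u_{m-1})$, each divided by $\sqrt2$. Here $u_1>u_2>\dots>0$. Each pass uses the first vector, then the first $(-1,u_j)$ with $yu_j\le1$, and then finds the remaining inequalities satisfied. So in the plane the lower bounds $N=m-1$ and $\log T\ge(2\alpha)^{-m}$ hold for that rule. I do not know whether the cyclic rule can produce all $N$ phases in higher dimensions.

Two gaps remain in Theorem 2. One is the factor $\log n$ for fixed $\alpha<\frac12$. The other occurs at $\alpha=\frac12$, where $\log\log T(m,m,\frac12)$ is placed only between constant multiples of $m$ and of $m^2\log m$.
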